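\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tth}{\tilde\theta}

\begin{document}
\title{Trial-Wise Robustness of Fully-Saturated Barrier\\ Learning Control with Sharp Mean-Square Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under non-repeating residuals, the usual energy argument for learning control bounds only the average error over many trials. This paper bounds the error of every trial, for the fully-saturated barrier learning law without dead zone, forgetting factor or filter. Two classes of locally Lipschitz error systems with a smooth nondegenerate Lyapunov function are treated. The first is reset approximately before each trial. The second is never reset, and has a quadratically stable $C^1$ drift and a state-independent regressor. Let the disturbances and resetting errors have small amplitude $\delta$, and the measurement noise small amplitude $\nu$. If the regressor has constant rank along the reference and the unknown signal keeps a margin from the saturation limits, the error of trial $k$ satisfies
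$\|e_k\|_2^2+\|e_k\|_\infty^3\le C(1/k+\delta^2\log(1/\delta)+\nu)$.
Without these two conditions, the same bound holds for $\|e_k\|_\infty^4$. A scalar example shows that the $L_2$ gains $\delta\sqrt{\log(1/\delta)}$ and $\sqrt\nu$ are sharp, as is the peak exponent $2/3$ in $\delta$. For the same plant, every exact, trial-invariant linear law with bounded operators diverges under some arbitrarily small noise.
\end{abstract}

\section{Introduction}

Iterative learning control (ILC) and repetitive control identify an unknown signal by performing one task many times. In Lyapunov-based designs, the estimate is updated at each instant from the current error \cite{sadegh90}. Saturation keeps the estimate bounded \cite{dixon02,xu04,sun06}, and a barrier Lyapunov function (BLF) keeps the error inside a prescribed region \cite{tee09,xu13}. The state is either reset before each trial or carried over from the previous one, which is called alignment \cite{xu05,xu14}. When everything repeats exactly, an energy functional proves that the error tends to zero.

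In practice, disturbances, resetting errors and noise change from trial to trial. The energy functional then gains a small amount in each trial, and its balance does not prevent the accumulated amount from being released at once. In adaptive control, such bursts are known to occur under arbitrarily small perturbations \cite{anderson85}. Existing trial-wise bounds for ILC rely on error derivatives or a forgetting factor \cite{arimoto90,heinzinger92}, on a dead zone \cite{sun18}, or on a contraction along the trial axis \cite{altin17,wu26}. Derivatives amplify noise, while forgetting factors and dead zones give up exact tracking. Contraction fails for the unmodified law, whose trial-to-trial feedthrough has spectral radius one \cite{altin17}. In repetitive control, the corresponding obstruction is the reason for inserting a low-pass filter \cite{hara88}.

Sun \cite{sun23} combined fractional BLFs, full saturation and desired compensation control (DCC), and raised the problem of constraint learning control with residuals. The ultimate bound given there is deduced from the energy inequality through a lemma on sequences. We show that this lemma is not valid as stated. Whether the unmodified law is robust in every trial must therefore be decided by another method.

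In this paper we compare trials with one another, at all dyadic lags. The comparison treats the learning law as a perturbed proximal point iteration, for which the unperturbed $1/k$ decay of squared increments is classical \cite{brezis78}. Persistent errors in that iteration were recently handled by regularizing it \cite{le26}, which is analogous to forgetting. Here the iteration is left unchanged, and the plant need not define a monotone operator. Two ideas from other fields are adapted. Passing from averages to the last iterate at a logarithmic cost appears in stochastic optimization \cite{shamir13}. The weights that restore monotonicity are in the spirit of Alinhac's ghost weight \cite{alinhac01}.

The contributions are:
i) a bound on the error of every trial under small disturbances and noise, with no excitation condition, for locally Lipschitz systems with resetting and for quadratically stable DCC systems with alignment;
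ii) under a rank and a margin condition, the sharp $L_2$ gains $\delta\sqrt{\log(1/\delta)}$ and $\sqrt\nu$ for these classes, and the sharp peak exponent $2/3$ for disturbances;
iii) a proof that, already for a first-order plant, no trial-invariant linear law with bounded operators is both exact and tolerant to noise; and
iv) an example showing that, under alignment, a state-dependent regressor can produce bursts of fixed height from arbitrarily small disturbances.

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over one trial $[0,T]$.

\section{Residuals and Linear Learning Revisited}
\label{sec.rev}

The conventional analysis arrives at positive sequences with
\begin{equation}\label{eq.seq}
R_k\le R_{k-1}-s_k+\bar d ,
\end{equation}
where $s_k$ measures the error and $\bar d$ the residual. This bounds the long-run average of $s_k$ by $\bar d$. Lemma~2(i) of \cite{sun23} asserts that $\limsup s_k\le\bar d$, provided that $s_k$ tends to zero whenever $R_k$ does. However, let $s_k=(N+1)\bar d/2$ when $N$ divides $k$, and $s_k=\bar d/2$ otherwise. Take $R_0=N\bar d$ and equality in \eqref{eq.seq}. Then $R_k$ is periodic and $0<s_k\le R_k$, while $\limsup s_k/\bar d=(N+1)/2$ is arbitrarily large.

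For linear laws, robustness indeed fails. Consider
\begin{equation}\label{eq.scalar}
\dot e_k=-e_k+u_k+\theta(t),\qquad e_1(0)=0,
\end{equation}
with either $e_k(0)=0$ or $e_k(0)=e_{k-1}(T)$ for all $k\ge2$. Let
\begin{equation}\label{eq.lin}
u_k=\sum_{j=0}^{k-1}F_j(e_{k-j}+v_{k-j}),
\end{equation}
where $v_k\in C[0,T]$ is noise and each $F_j:C[0,T]\to L_\infty[0,T]$ is a bounded linear operator. We require the loop in each trial to be uniquely solvable. The form \eqref{eq.lin} allows current feedback, unlimited memory and noncausal filtering of earlier trials.

\begin{definition}
The law \eqref{eq.lin} is \emph{exact} if, in the absence of noise, $e_k(t)\to0$ for every $t$ and every continuous $\theta$.
\end{definition}

\begin{theorem}\label{thm.lin}
Let \eqref{eq.lin} be exact for \eqref{eq.scalar}, and let $\theta=0$. For every $\nu>0$ there is a noise sequence with $\|v_k\|_\infty\le\nu$ and $\sup_k\|e_k\|_\infty=\infty$.
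\end{theorem}

\begin{IEEEproof}
The plant has the form $e_k=\sum_{j<k}\mathcal P_j(u_{k-j}+\theta)$, with compact operators $\mathcal P_j:L_\infty\to C[0,T]$. Unique solvability means that $I-\mathcal P_0F_0$ is invertible. Solving recursively, the response to noise is $e_k=\sum_{j<k}\mathcal T_jv_{k-j}$, where each $\mathcal T_j$ is compact on $C[0,T]$.

Let $\varphi$ be $C^1$ with compact support in $(0,T)$. The open-loop response to $\theta=\dot\varphi+\varphi$ equals $\varphi$ in every trial. Thus the noise-free closed-loop response is $\varphi+\sum_{j<k}\mathcal T_j\varphi$, and exactness gives
\begin{equation}\label{eq.exact}
\sum_{j\ge0}(\mathcal T_j\varphi)(t)=-\varphi(t).
\end{equation}

Let $\mu_{j,t}$ be the measure representing $v\mapsto(\mathcal T_jv)(t)$. Since $\mathcal T_j^*$ is compact, these measures form a separable set in the total variation norm. Hence their atoms all lie in one countable set. Choose $t\in(0,T)$ outside it.

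Suppose that every bounded noise sequence gives bounded errors. The uniform boundedness principle yields $\sum_j\|\mu_{j,t}\|<\infty$. Then $\sum_j\mu_{j,t}$ is a measure with no atom at $t$, contrary to \eqref{eq.exact}. So some bounded noise gives unbounded errors, and it can be scaled to amplitude $\nu$.
\end{IEEEproof}

\section{A Multi-Lag Inequality}

In place of \eqref{eq.seq} we shall use a family of inequalities, one for each dyadic lag. Each lag is driven by the next longer one.

\begin{lemma}\label{lem.lag}
Let $L\ge1$ and $J\ge0$ be integers, $H=2^J$, and $h_l=2^{-l}H$. Let $a_0,\dots,a_J$ be sequences with values in $[0,M]$ on a finite interval $I$ of integers. Suppose that, for $1\le l\le J$ and $k,k-h_l\in I$,
\begin{equation}\label{eq.lag}
\beta_la_l(k)+Lh_l\big(a_l(k)-a_l(k-h_l)\big)\le a_{l-1}(k)+s_l ,
\end{equation}
where $2\le\beta_l\le4$ and $s_l\ge0$. Put $\pi_l=\beta_1\cdots\beta_l$ and $\pi_0=1$. Then, for $k\in I$ with $k\ge\min I+2LH^2$,
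\[
a_l(k)\le\frac1{\pi_l}\Big(2M+\sum_{i=1}^l\pi_{i-1}s_i\Big),\qquad 0\le l\le J.
\]
\end{lemma}

\begin{IEEEproof}
Put $k_0=\min I$ and $k_l=k_{l-1}+3lLh_l^2$, so that $k_l\le k_0+2LH^2$. Let $M_l$ be the maximum of $a_l(k)$ over $k\in I$, $k\ge k_l$. For $k-h_l\ge k_{l-1}$, \eqref{eq.lag} gives
\[
a_l(k)\le\varrho\, a_l(k-h_l)+(1-\varrho)\frac{M_{l-1}+s_l}{\beta_l},
\]
where $\varrho=Lh_l/(Lh_l+\beta_l)\le\exp(-1/(Lh_l))$. Applying this $3lLh_l$ times, we obtain
\[
M_l\le(M_{l-1}+s_l)/\beta_l+8^{-l}M .
\]
Since $\pi_l\le4^l$, it follows that $\pi_lM_l\le\pi_{l-1}M_{l-1}+\pi_{l-1}s_l+2^{-l}M$. Summation over $l$ proves the lemma.
\end{IEEEproof}

\section{Constraint Learning Control with Residuals}

\subsection{Control objective}

For $k\ge1$ and $t\in[0,T]$, consider the error system and the fully-saturated learning law
\begin{align}
\dot e_k&=f(e_k,t)+g(e_k,t)\big(\theta(t)-\theta_k(t)\big)+d_k(t),\label{eq.sys}\\
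\theta_k&=\sat(\theta_{k-1}+\gamma z_k),\qquad z_k=z(e_k+v_k,t).\label{eq.law}
\end{align}
Here $\gamma>0$, and $\sat$ is the Euclidean projection onto a compact convex set $\Theta$, such as a box. The unknown $\theta$ and the initial estimate $\theta_0$ are measurable with values in $\Theta$. With the fractional BLF of \cite{sun23},
\[
W=B(V)=\frac{b_VV}{b_V-V},\qquad z=g^T\nabla W,
\]
on $\Omega=\{(e,t):V(e,t)<b_V\}$. The disturbance and the noise are arbitrary measurable signals with
\[
|d_k(t)|\le\delta,\qquad |v_k(t)|\le\nu .
\]
They may depend on the past of the system. The controller does not use $\delta$ or $\nu$.

\begin{assumption}\label{as.1}
The function $V$ is $C^3$, $V(0,t)=0$, and $V(e,t)\ge\alpha_1(|e|)$ for some $\alpha_1$ of class $K_\infty$. The Hessian $P(t)=\nabla^2V(0,t)$ is positive definite. On $\Omega$, $f$ is measurable in $t$ and locally Lipschitz in $e$ uniformly in $t$, with $f(0,t)=0$, and $g$ is locally Lipschitz in $(e,t)$.
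\end{assumption}

Write $G(t)=g(0,t)$. Two cases are considered.

{\it Case R (resetting).} We have $|e_k(0)|\le\delta$ for all $k$, and $\partial_tW+\nabla W^Tf\le c_0(1+W)$ on $\Omega$ for some constant $c_0$.

{\it Case A (alignment).} We have $e_k(0)=e_{k-1}(T)$, where $e_0(T)$ denotes the initial state. The regressor is $g=G(t)$, with $G(0)=G(T)$. Moreover $V=\frac12e^TPe$ with constant $P$, and $V(e_1(0))\le b_0<b_V$. On $\Omega$, $f$ and $\partial f/\partial e$ are continuous and $e^TPf\le-\alpha|e|^2$ for some $\alpha>0$.

Case A is repetitive control on an infinite horizon. Its regressor depends on the reference only, as in a DCC design. The next assumption is needed only for the sharp exponents.

\begin{assumption}\label{as.2}
The rank of $G(t)$ is constant on $[0,T]$. For some $m>0$, the ball of radius $m$ about $\theta(t)$ lies in $\Theta$ for all $t$.
\end{assumption}

The objective is to keep $V<b_V$ and to bound the error of each trial by a quantity that vanishes as $k\to\infty$ and $\delta,\nu\to0$.

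\begin{remark}{\it
Case R includes error model I of \cite{sun23} when its data satisfy Assumption~\ref{as.1} and the uncertainty and its bound are locally Lipschitz. The uncertainty and the smoothed robust term are then absorbed in $f$, since together they add at most a constant to $\dot W$. No Lipschitz condition is imposed in \cite{sun23}. Here a non-Lipschitz uncertainty is covered only as a part of $d_k$. Case R also includes parametric designs with $g=b\,\xi^T(x,t)$, since full column rank is not required.}
\end{remark}

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f,g,V,b_V,b_0,\Theta,\gamma,T$ and $m$. They do not depend on $k,\delta,\nu,\theta,\theta_0$ or the perturbations.

\subsection{The constraint and the comparison of trials}

Put $\tth_k=\theta-\theta_k$, $r_k=\theta_k-\theta_{k-1}$ and $p_k=\gamma z_k-r_k$. The projection satisfies
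\begin{equation}\label{eq.proj}
p_k^T(\vartheta-\theta_k)\le0\qquad\text{for all }\vartheta\in\Theta .
\end{equation}
In particular,
\begin{equation}\label{eq.basic}
2\gamma z_k^T\tth_k\le2r_k^T\tth_k\le|\tth_{k-1}|^2-|\tth_k|^2 .
\end{equation}
The first lemma extends the existence argument of \cite{sun23} to small perturbations.

\begin{lemma}\label{lem.con}
Under Assumption~\ref{as.1}, in either case, there are $b_1<b_V$ and $\delta_0\in(0,1/3]$ with the following property. For $\delta,\nu\le\delta_0$, the solution exists for all $k$ and remains in $\mathcal K=\{V\le b_1\}$.
\end{lemma}

\begin{IEEEproof}
Fix a level $W_*>1$. The set $\{W\le W_*\}$ is compact in $\Omega$. If $\delta_0$ is small enough for this level, $z_k$ is defined on that set, and $d_k,v_k$ contribute at most $1$ to $\dot W$. By \eqref{eq.basic},
\[
\dot W\le\partial_tW+\nabla W^Tf+\gamma^{-1}(\operatorname{diam}\Theta)^2+1
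\]
as long as $W\le W_*$. In Case R we may assume $W\le1$ at $t=0$. Gronwall's inequality gives a bound independent of $W_*$, and we choose $W_*$ above it. In Case A, $\nabla W^Tf\le-\alpha B'(V)|e|^2$, which tends to $-\infty$ at the barrier. We choose $W_*>B(b_0)$ so large that $\dot W<0$ near the level $W_*$. In both cases that level is never reached.
\end{IEEEproof}

On $\mathcal K$ we have $c|e|^2\le W\le C|e|^2$, $|\nabla W|\le C|e|$ and $|\partial_tW|\le C|e|^2$. Saturation gives $|\dot e_k|\le C$. Hence $|e_k|$ exceeds half its maximum on an interval of length $c\|e_k\|_\infty$, and
\begin{equation}\label{eq.int}
\|e_k\|_\infty^3\le C\|e_k\|_2^2 .
\end{equation}

The next lemma constructs a distance between trials that is almost nonincreasing. Put $\epsilon=\delta^2+\nu$ and
\[
R(k,j)=\|r_k-r_j\|_2^2+\|e_k-e_j\|_2^2 .
\]

\begin{lemma}\label{lem.w}
In the setting of Lemma~\ref{lem.con}, let $\nu\le\delta\le\delta_0$, $k_0\ge0$ and $N\epsilon\le1$. There are weights $w_k(t)$ and numbers $q(k,j)\ge0$ such that, for $k_0\le j<k\le k_0+N$, the quantity
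\[
D(k,j)=\int_0^Tw_kw_j|\theta_k-\theta_j|^2dt+q(k,j)
\]
is at most $C$, and
\begin{gather}
c\le w_k\le w_j\le C,\label{eq.w1}\\
w_k/w_j\ge1-C\sqrt{D(k,j)}-C(k-j)\epsilon .\label{eq.w2}
\end{gather}
If $j>k_0$, then, with $D^-=D(k-1,j-1)$ and $R=R(k,j)$,
\begin{gather}
D(k,j)+cR\le D^-+C\big(\delta^2+\nu\sqrt{D^-}\big),\label{eq.step}\\
q(k,j)+q(k-1,j-1)\le C\big(R+\delta^2+\sqrt{R\,D(k,j)}\big).\label{eq.q}
\end{gather}
The constants do not depend on $k_0$ or $N$.
\end{lemma}

\begin{IEEEproof}
Let a bar denote the value in trial $k$ minus that in trial $j$. Put
\[
x=\tth_k-\tth_j,\qquad x^-=\tth_{k-1}-\tth_{j-1}=x+\bar r,
\]
and $Q=\gamma\bar e^TP\bar e$. By \eqref{eq.proj}, $\bar p^Tx\le0$. Since $\sat$ is also nonexpansive,
\begin{equation}\label{eq.firm}
\begin{split}
2\gamma\bar z^Tx&\le|x^-|^2-|x|^2-|\bar r|^2,\\
|x|&\le|x^-|+C(|\bar e|+\nu).
\end{split}
\end{equation}

{\it Case R.} Subtracting the two error equations gives
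\[
\dot{\bar e}=Gx+O(|\bar e|+|e_k||x|+\delta).
\]
On $\mathcal K$,
\[
|z(e,t)-z(e',t)-G^TP(e-e')|\le C(|e|+|e'|)|e-e'| .
\]
Near the origin this follows from $z=G^T\nabla W+(g-G)^T\nabla W$, where both factors of the last term are Lipschitz and vanish at $e=0$. Elsewhere it follows from the Lipschitz continuity of $z$. Since $|e_j|\le|e_k|+|\bar e|$ and $x$ is bounded, we obtain
\[
\dot Q\le2\gamma\bar z^Tx+C\big(|\bar e|^2+|e_k||\bar e||x|+\delta^2+\nu|x|\big).
\]
By \eqref{eq.firm} and $\nu\le\delta$, there is a constant $C_1$ with
\begin{equation}\label{eq.pair}
\begin{split}
\dot Q+|x|^2+|\bar r|^2\le{}&(1+C_1|e_k|^2)|x^-|^2+C_1Q\\
&+C(\delta^2+\nu|x^-|).
\end{split}
\end{equation}

The weights must absorb the factor $1+C_1|e_k|^2$. Define
\[
E_k(t)=\int_0^t\exp(-C_1s)|\tth_k(s)|^2ds .
\]
The derivation of \eqref{eq.pair} applies to any two solutions. Take the unperturbed solution with zero error and estimate $\theta$ as the first one, and trial $k$ as the second. The factor then equals $1$, and integration gives
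\[
c|e_k(t)|^2\le E_{k-1}(t)-E_k(t)+C\epsilon .
\]
Thus $C_1|e_k|^2\le\Lambda(E_{k-1}-E_k)+\Lambda'\epsilon$ for positive constants $\Lambda,\Lambda'$. Set $q=0$ and
\[
w_k(t)=\exp\big(\Lambda E_k(t)-\lambda t-\Lambda'\epsilon(k-k_0)\big).
\]
Then $w_k(1+C_1|e_k|^2)\le w_{k-1}$. Because $\tth_k$ is bounded, a large constant $\lambda$ also ensures $\dot w_k\le-(C_1+1)w_k$. Multiplying \eqref{eq.pair} by $w_kw_j$ and integrating, with $Q(0)\le C\delta^2$, proves \eqref{eq.step}. The bound \eqref{eq.q} is trivial.

{\it Case A.} Put $s=|e_k|+|e_j|$. Since $z=B'(V)G^TPe$ and $B'(0)=1$,
\[
|\bar z-G^TP\bar e|\le C(s^2|\bar e|+\nu).
\]
Moreover $\bar e^TP\bar f\le(-\alpha/2+Cs^3)|\bar e|^2$. For small $s$ this follows by linearizing $f$, and otherwise from its Lipschitz continuity. Using $\dot{\bar e}=\bar f+Gx+\bar d$, \eqref{eq.firm} and Young's inequality, we get
\[
\begin{split}
\dot Q+c|\bar e|^2+|x|^2+|\bar r|^2\le{}&|x^-|^2+Cs^3(|\bar e|^2+|x^-|^2)\\
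&+C(\delta^2+\nu|x^-|).
\end{split}
\]
Let $X=\|x\|_2^2+Q(T)$ and $X^-=\|x^-\|_2^2+Q(0)$. By alignment, $X^-$ is the value of $X$ for the pair $(k-1,j-1)$. Gronwall's inequality gives $\|\bar e\|_\infty^2\le C(X^-+\delta^2)$. Bounding $s^3$ by \eqref{eq.int} and integrating, we obtain
\begin{equation}\label{eq.pairA}
\begin{split}
X+cR\le{}&\big(1+C_1\|e_k\|_2^2+C_1\|e_j\|_2^2\big)X^-\\
&+C\big(\delta^2+\nu\sqrt{X^-}\big).
\end{split}
\end{equation}

In this case put $E_k=\|\tth_k\|_2^2+2\gamma W(e_k(T))$. Integrating $\dot W$ and using \eqref{eq.basic} yields
\begin{equation}\label{eq.energy}
c\|e_k\|_2^2\le E_{k-1}-E_k+C\epsilon .
\end{equation}
Hence $w_k=\exp(\Lambda E_k-\Lambda'\epsilon(k-k_0))$ satisfies $w_k\exp(C_1\|e_k\|_2^2)\le w_{k-1}$ for suitable $\Lambda,\Lambda'$. Set $q(k,j)=w_kw_jQ(T)$. Multiplying \eqref{eq.pairA} by $w_kw_j$ proves \eqref{eq.step}. The bound \eqref{eq.q} follows from
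\[
\|\bar e\|_\infty^2\le C\|\bar e\|_2\big(\|\bar e\|_2+\|\dot{\bar e}\|_2\big)
\]
and $\|\dot{\bar e}\|_2\le C(\|\bar e\|_2+\|x\|_2+\delta)$.

In both cases $E_k$ is bounded and $\epsilon(k-k_0)\le1$, which gives \eqref{eq.w1} and $D\le C$. Finally, $|E_k-E_j|\le C\sqrt{D(k,j)}$, which gives \eqref{eq.w2}.
\end{IEEEproof}

\subsection{Robust learning in every trial}

With $\delta^2\log(1/\delta)$ read as $0$ at $\delta=0$, define
\[
\Phi_k=\frac1k+\delta^2\log\frac1\delta+\nu .
\]

\begin{theorem}\label{thm.main}
Let Assumption~\ref{as.1} hold, in Case R or Case A, and let $\delta,\nu\le\delta_0$. The solution of \eqref{eq.sys}--\eqref{eq.law} exists, satisfies $V\le b_1<b_V$, and for every $k\ge1$,
\begin{equation}\label{eq.main1}
\|\theta_k-\theta_{k-1}\|_2^2+\|e_k\|_\infty^4\le C\Phi_k .
\end{equation}
If Assumption~\ref{as.2} also holds, then
\begin{equation}\label{eq.main2}
\|e_k\|_2^2+\|e_k\|_\infty^3\le C\Phi_k .
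\end{equation}
\end{theorem}

\begin{IEEEproof}
Existence and the constraint are given by Lemma~\ref{lem.con}. Replacing $\delta$ by $\max(\delta,\nu)$ at most doubles $\Phi_k$, and the case $\delta=\nu=0$ follows by letting $\delta\to0$. So we assume $\nu\le\delta$ and $\delta>0$.

Fix a trial $k_*$. Apply Lemma~\ref{lem.w} with
\[
N=\min(k_*,\lfloor1/\epsilon\rfloor),\qquad k_0=k_*-N,
\]
and write $D_h(k)=D(k,k-h)$.

{\it Step 1: lags $h$ and $2h$.} Let $h\ge1$ and $k_0+2h\le k\le k_*$. Put
\[
a=D_h(k),\qquad a^-=D_h(k-h),\qquad \hat a=D_{2h}(k).
\]
Denote the $q$-parts of $a$ and $a^-$ by $q$ and $q^-$. Let $\mu\ge\delta^2$ bound the last term of \eqref{eq.step} for all pairs $(i,i-h)$ with $k-h<i\le k$. Set $\Gamma=a^--a+h\mu$. Summing \eqref{eq.step} over these pairs gives
\begin{equation}\label{eq.Gam}
c\sum_{i=k-h+1}^kR(i,i-h)\le\Gamma,\qquad D_h(i)\le a+\Gamma .
\end{equation}
In particular $\Gamma\ge0$. By \eqref{eq.q} at $i=k$ and $i=k-h+1$,
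\begin{equation}\label{eq.qq}
\begin{split}
q+q^-&\le C\big(\Gamma+\mu+\sqrt{\Gamma(a+\Gamma)}\big)\\
&\le\frac a{4h}+C(h\Gamma+\mu).
\end{split}
\end{equation}

Let $\phi=\theta_k-\theta_{k-h}$ and $\phi^-=\theta_{k-h}-\theta_{k-2h}$. Let $\|\cdot\|$ be the $L_2$ norm with weight $w_kw_{k-h}$. Note that $\phi-\phi^-$ is the sum of the $h$ differences $r_i-r_{i-h}$. By \eqref{eq.w1}, \eqref{eq.Gam} and the Cauchy--Schwarz inequality,
\[
\|\phi\|^2=a-q,\quad \|\phi+\phi^-\|^2\le\hat a,\quad \|\phi-\phi^-\|^2\le Ch\Gamma .
\]
Put $\eta=\min(1,C\sqrt{\hat a}+Ch\epsilon)$. By \eqref{eq.w2} for the pair $(k,k-2h)$, and since $a^-\ge a-h\mu$,
\[
\|\phi^-\|^2\ge(1-\eta)(a^--q^-)\ge(1-\eta)a-h\mu-q^- .
\]
We insert these bounds and \eqref{eq.qq} into the two relations
\begin{align*}
3\|\phi\|^2&\le\|\phi+\phi^-\|^2+3\|\phi-\phi^-\|^2,\\
2\|\phi\|^2+2\|\phi^-\|^2&=\|\phi+\phi^-\|^2+\|\phi-\phi^-\|^2 .
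\end{align*}
They give $\beta a\le\hat a+Ch(\Gamma+\mu)$ with $\beta=2$ and with $\beta=4-2\eta-1/h$, respectively. As $\Gamma\ge0$, we may enlarge $C$ to a fixed integer $L$. Therefore
\begin{equation}\label{eq.key}
\beta a+Lh(a-a^-)\le\hat a+2Lh^2\mu
\end{equation}
for every $\beta\le\max(2,\,4-2\eta-1/h)$.

{\it Step 2: all lags.} If $N<5L$, then $\Phi_{k_*}\ge c$, so $\|r_{k_*}\|_2^2\le C\Phi_{k_*}$. Otherwise let $H=2^J$ be the largest power of two with $5LH^2\le N$. Note that $H^2\epsilon\le1$. We apply Lemma~\ref{lem.lag} twice to $a_l=D_{h_l}$.

First take $I=[k_0+H,k_*]$, $\beta_l=2$ and $\mu=C\epsilon$. Then \eqref{eq.key} gives \eqref{eq.lag} with $s_l=C4^{-l}$. The lemma yields
\[
a_l\le C2^{-l}\quad\text{on }I'=[k_0+H+2LH^2,\,k_*].
\]
For $k,k-h_l\in I'$ we now have $\eta\le C2^{-l/2}$, and we may take $\mu=C(\delta^2+2^{-l/2}\nu)$. So \eqref{eq.lag} holds on $I'$ with
\begin{align*}
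\beta_l&=\max\big(2,\ 4-C2^{-l/2}-2^{l-J}\big),\\
s_l&=C4^{-l}H^2\big(\delta^2+2^{-l/2}\nu\big).
\end{align*}
Since $\sum_l(4-\beta_l)\le C$, we have $\pi_J\ge c4^J=cH^2$. The second application of the lemma gives
\[
D_1(k_*)\le C\big(H^{-2}+J\delta^2+\nu\big).
\]
Here $H^{-2}\le C(1/k_*+\epsilon)$ and $J\le C\log(1/\delta)$. As $k_*$ was arbitrary,
\begin{equation}\label{eq.r}
\|r_k\|_2^2\le C\Phi_k\qquad\text{for all }k\ge1 .
\end{equation}

{\it Step 3: proof of \eqref{eq.main1}.} By \eqref{eq.basic}, $z_k^T\tth_k\le C|r_k|$. Hence
\[
\dot W\le\kappa W+C(|r_k|+\epsilon),
\]
with $\kappa=C$ in Case R and $\kappa=-c$ in Case A. In Case R, Gronwall's inequality and \eqref{eq.r} give $\|e_k\|_\infty^2\le C\sqrt{\Phi_k}$. In Case A the same bound follows by integrating over all earlier trials. Indeed, $\Phi_j\le(1+k-j)\Phi_k$ for $j\le k$, so
\begin{equation}\label{eq.conv}
\exp(-ck)+\sum_{j=1}^k\exp(-c(k-j))\,\Phi_j^p\le C\Phi_k^p
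\end{equation}
for $p=1/2$ and $p=1$.

{\it Step 4: proof of \eqref{eq.main2}.} Under Assumption~\ref{as.2}, \eqref{eq.proj} gives $p_k^T\tth_k\le-m|p_k|$. Consequently
\[
z_k^T\tth_k\le C|r_k|-m|z_k| .
\]
By Step 3, $|z_k-G^TPe_k|\le C(|e_k|^2+\nu)\le C\sqrt{\Phi_k}$.

Let $\Pi(t)$ be the $P(t)$-orthogonal projector onto the range of $G(t)$. Put $y=\Pi e_k$ and $Y=y^TPy$. Since the rank is constant, $\Pi$ is Lipschitz and $|G^TPe_k|=|G^TPy|\ge c|y|$. We have
\[
\dot y=G\tth_k+O(|e_k|+\delta),\qquad \dot e_k-\dot y=O(|e_k|+\delta),
\]
and therefore
\begin{equation}\label{eq.Y}
\begin{split}
\dot Y&=2e_k^TPG\tth_k+O\big(|y|(|e_k|+\delta)\big)\\
&\le-c|y|+C\big(|r_k|+\sqrt{\Phi_k}\big).
\end{split}
\end{equation}
Multiplying by $\frac32Y^{1/2}$ and using Young's inequality,
\[
\frac d{dt}Y^{3/2}\le-c|y|^2+C\big(|r_k|^2+\Phi_k\big).
\]

Let $Y_\perp=(e_k-y)^TP(e_k-y)=e_k^TPe_k-Y$. In Case R,
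\[
\dot Y_\perp\le C(Y_\perp+|y|^2+\delta^2).
\]
In Case A, subtracting the first line of \eqref{eq.Y} from the derivative of $e_k^TPe_k$ gives
\[
\dot Y_\perp\le-\alpha|e_k|^2+C(|y|^2+\delta^2).
\]
Put $Z=Y^{3/2}+\sigma Y_\perp$ with a small constant $\sigma>0$. Then $c|e_k|^3\le Z\le C|e_k|^2$, and
\[
\dot Z+c|e_k|^2\le\kappa Z+C\big(|r_k|^2+\Phi_k\big),
\]
again with $\kappa=C$ in Case R and $\kappa=-c$ in Case A. In Case R, $Z(0)\le C\delta^2$. In Case A, $Z$ is continuous across trials because $G(0)=G(T)$. Integration, with \eqref{eq.r} and \eqref{eq.conv}, proves \eqref{eq.main2}.
\end{IEEEproof}

Since the perturbations in Theorem~\ref{thm.main} are arbitrary, the theorem also covers imperfect sensors and actuators in the learning loop. Suppose that the controller measures $e(t')+v_k(t)$ for some earlier instant $t'\in[t-\tau,t]$, taken within the current trial in Case R. Suppose also that the plant receives a signal $\theta_k^a$ in place of $\theta_k$, with
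\[
|\theta_k^a|\le M_a,\qquad |\Xi|\le\tau,\qquad \Xi=\int(\theta_k^a-\theta_k)\,dt .
\]
The integral runs from the start of the trial in Case R, and from the start of operation in Case A. Sampled or delayed measurements, a constant actuator delay, and a first-order actuator lag are of this type. In each of these, $\tau$ is proportional to the period, delay or time constant.

\begin{corollary}
Under the respective assumptions of Theorem~\ref{thm.main}, and for sufficiently small $\delta,\nu,\tau$, every solution of this implementation satisfies $V<b_V$. It obeys \eqref{eq.main1} and \eqref{eq.main2} with $\Phi_k+\tau$ in place of $\Phi_k$, where the constants may also depend on $M_a$.
\end{corollary}

\begin{IEEEproof}
While the error lies in a fixed compact neighborhood of $\mathcal K$ in $\Omega$, its derivative is bounded independently of $\tau$. The variable $\hat e_k=e_k+g(e_k,t)\Xi$ then satisfies \eqref{eq.sys}--\eqref{eq.law} with amplitudes $\delta+C\tau$ and $\nu+C\tau$, and with the same resetting or alignment condition. By Lemma~\ref{lem.con} it stays in $\mathcal K$. Since $|\hat e_k-e_k|\le C\tau$, the error never leaves the neighborhood. Applying Theorem~\ref{thm.main} to $\hat e_k$ gives the bounds.
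\end{IEEEproof}

\begin{remark}{\it
The constants do not depend on $\theta_0$, so Theorem~\ref{thm.main} can be restarted at any trial. Hence the error tends to zero uniformly whenever the perturbations do, however slowly. The proofs also apply to the other logarithmic and fractional BLFs of \cite{sun23}, after normalizing $B'(0)=1$. The choice of barrier affects the constants in these bounds but not their exponents.}
\end{remark}

\section{Limits of the Robustness}

We first show that the gains in \eqref{eq.main2} are attained. Take $T=\gamma=1$, $V=e^2/2$, $\Theta=[-1,1]$, $\theta=\theta_0=0$, and
\begin{equation}\label{eq.ex}
\dot e_k=-e_k-\theta_k+d_k .
\end{equation}
This is the plant \eqref{eq.scalar}, and it satisfies Assumptions~\ref{as.1} and~\ref{as.2}. The solutions below have $e_k(0)=e_k(1)=0$, so they belong to both Case R and Case A.

\begin{theorem}\label{thm.low}
For \eqref{eq.ex} with the law \eqref{eq.law}, there is $c>0$ such that, for all sufficiently small $\delta,\nu>0$:

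i) some disturbance of amplitude at most $\delta$, with no noise, gives $\limsup_k\|e_k\|_\infty\ge c\,\delta^{2/3}$;

ii) some disturbance of amplitude at most $\delta$, with no noise, gives $\limsup_k\|e_k\|_2\ge c\,\delta\sqrt{\log(1/\delta)}$;

iii) some noise of amplitude at most $\nu$, with no disturbance, gives $\limsup_k\|e_k\|_2\ge c\sqrt\nu$.
\end{theorem}

\begin{IEEEproof}
Here $z=\psi(e)=B'(e^2/2)e$. This function has a smooth inverse on $\mathbb R$, with $\psi^{-1}(y)=y+O(y^3)$ and $(\psi^{-1})'(y)=1+O(y^2)$.

We prescribe smooth functions $u_k=-\theta_k$, $k\in\mathbb Z$, supported in $(0,1)$ and bounded by $1$. Only finitely many will be nonzero, and the error will be large at $k=0$. Shifting this block to positive indices and repeating it, with zero trials in between, gives the stated upper limits.

For i) and ii), put $y_k=u_{k-1}-u_k$ and $e_k=\psi^{-1}(y_k)$. Then \eqref{eq.law} holds with no noise. Define
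\[
(\mathcal Lu)_k=(\partial_t+1)u_{k-1}-(\partial_t+2)u_k=\dot y_k+y_k-u_k .
\]
If $y_k$ and $(\mathcal Lu)_k$ are bounded by $1$, then \eqref{eq.ex} holds with
\begin{equation}\label{eq.d}
d_k=(\mathcal Lu)_k+O(y_k^2).
\end{equation}
The operator $\mathcal L$ annihilates $S(\xi)^k\exp(\ii\xi t)$, where
\[
S(\xi)=\frac{1+\ii\xi}{2+\ii\xi},\qquad S(\xi)^{-1}-1=\frac1{1+\ii\xi}.
\]
For large $\xi$, $\log S(\xi)=\ii/\xi+O(\xi^{-2})$ is analytic in $1/\xi$.

Fix a smooth function $A$ supported in $(1/5,4/5)$ and equal to $1$ on $[1/4,3/4]$. Fix a smooth function $\chi$ supported in $(-1/8,1/8)$ and equal to $1$ on $[-1/16,1/16]$. For a large frequency $\omega$, write $\chi_k=\chi(k/\omega^2)$. For any family $U_k(t)$,
\begin{equation}\label{eq.ramp}
(\mathcal L(\chi U))_k=\chi_k(\mathcal LU)_k+(\chi_{k-1}-\chi_k)(\partial_t+1)U_{k-1}.
\end{equation}
The factor $\chi_{k-1}-\chi_k$ is $O(\omega^{-2})$. It vanishes unless $|k-1|$ lies in $I_\omega=[\omega^2/17,\omega^2/7]$. In what follows, $c_1$ is a small positive constant.

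{\it i)} Let $b\ge0$ be smooth, nonzero and supported in $(1,2)$, and put
\[
U_k(t)=\int b(s)S(\omega s)^k\exp\big(\ii\omega s(t-\tfrac12)\big)\,ds .
\]
Then $\mathcal LU=0$. For $|k|\le\omega^2/7$, this is an oscillatory integral with phase
\[
\omega\Big[s\big(t-\tfrac12\big)+\frac k{\omega^2s}\Big].
\]
Its amplitude is bounded, with all derivatives, uniformly in $k$ and $\omega$. In particular $U_k=O(1)$ and $U_{k-1}-U_k=O(1/\omega)$.

For $|t-\frac12|\ge\frac14$, the first $s$-derivative of the bracket is bounded away from zero. Integration by parts gives $U_k=O(\omega^{-2})$ there, so $\mathcal L(AU)=O(\omega^{-2})$. For $|k|\in I_\omega$, the second derivative is bounded away from zero. In that situation van der Corput's lemma \cite[Ch.~VIII]{stein93} bounds such an integral by $C\omega^{-1/2}$. Hence $U_k=O(\omega^{-1/2})$ and $\dot U_k=O(\omega^{1/2})$ for $|k|\in I_\omega$. By \eqref{eq.ramp}, $\mathcal L(\chi AU)=O(\omega^{-3/2})$.

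Take $\omega=\delta^{-2/3}$ and $u=c_1\operatorname{Im}(\chi AU)$. Then $y_k=O(\delta^{2/3})$, and \eqref{eq.d} gives $|d_k|\le\delta$. On the other hand,
\[
|y_0(\tfrac12)|=c_1\int\frac{b(s)\,\omega s}{1+\omega^2s^2}\,ds\ge c\,\delta^{2/3}.
\]

{\it ii)} For $|k|\le\omega^2/7$, put
\[
U_k^\omega(t)=S(\omega)^k\exp(\ii\omega t)A(t-k/\omega^2).
\]
Write $A_k=A(t-k/\omega^2)$. Then $(\mathcal LU^\omega)_k$ equals the bounded factor $S(\omega)^k\exp(\ii\omega t)$ times
\[
(2+\ii\omega)(A_{k-1}-A_k)+S(\omega)^{-1}\dot A_{k-1}-\dot A_k .
\]
This is $O(\omega^{-2})$, because its two terms of order $1/\omega$ are $\pm\ii\dot A_k/\omega$. Define
\[
u_k=c_1\delta\operatorname{Im}\sum_\omega\omega\,\chi(k/\omega^2)\,U_k^\omega ,
\]
where $\omega$ runs over the powers of two between a large constant and $1/\delta$. Then $|u_k|\le Cc_1$ and $y_k=O(\delta\log(1/\delta))$. The intervals $I_\omega$ are disjoint, so \eqref{eq.ramp} gives
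\[
|\mathcal Lu|\le Cc_1\delta\Big(1+\sum_\omega\omega^{-1}\Big).
\]
Thus $|d_k|\le\delta$. At $k=0$,
\[
y_0(t)=-c_1\delta A(t)\sum_\omega\cos\omega t+O(\delta).
\]
The functions $A\cos\omega t$ have $L_2$ norms bounded below. The inner product of two distinct ones is $O(1/\max(\omega,\omega'))$, and these bounds are summable. Hence $\|y_0\|_2^2\ge c\,\delta^2\log(1/\delta)$.

{\it iii)} Take $\omega=\nu^{-1/2}$ and
\[
e_k=c_1\omega^{-1}\chi_kA(t)\sin(\omega t+k/\omega),\qquad u_k=\dot e_k+e_k .
\]
Then \eqref{eq.ex} holds with $d_k=0$. Taylor's formula gives $u_{k-1}-u_k=e_k+O(c_1\omega^{-2})$. So \eqref{eq.law} holds with $v_k=\psi^{-1}(u_{k-1}-u_k)-e_k$, and $|v_k|\le\nu$. Finally, $\|e_0\|_2\ge c/\omega$.
\end{IEEEproof}

\begin{remark}{\it
In part i), let $R_k$ be the functional $W(e_k(t))+\frac12\int_0^t\tth_k^2\,ds$ at $t=1/2$. It satisfies \eqref{eq.seq} with $s_k=W(e_{k-1}(1/2))$ and $\bar d=C\delta^2$, yet $\limsup s_k\ge c\,\delta^{4/3}$. The inference discussed in Section~\ref{sec.rev} therefore fails for an actual closed loop, by an unbounded factor.}
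\end{remark}

Case R allows a state-dependent regressor. The last theorem shows that Case A cannot allow one in general.

\begin{theorem}\label{thm.burst}
There is a system satisfying Assumptions~\ref{as.1} and~\ref{as.2} and all conditions of Case A, except that $g$ depends on $e$, with the following property. For some $\rho>0$ and every $\delta>0$, a disturbance of amplitude at most $\delta$, with no noise, gives $\limsup_k\|e_k\|_\infty\ge\rho$.
\end{theorem}

\begin{IEEEproof}
It suffices to consider small $\delta$. Take $T=\gamma=1$, $e=(x_1,x_2)$, $V=|e|^2/2$, $\Theta=[-3,3]$, $\theta=\theta_0=0$, zero initial state, and
\[
f=(-x_1,\ x_1-x_2)^T,\qquad g=(x_2,\ 0)^T .
\]
Then $e^Tf\le-|e|^2/2$. With $u_k=-\theta_k$, the learning law reads $u_k=\sat(u_{k-1}-B'(V)x_1x_2)$. Lemma~\ref{lem.con}, \eqref{eq.int} and \eqref{eq.energy} remain valid, since their proofs do not use $g=G$.

Any path with $|e|$ and $|\dot e|$ below a small multiple of $\delta$ can be imposed by an admissible disturbance. Steer $e$ to $(c_1\delta,-c_1\delta)$ and hold it there until $u_k\equiv3$. Move it to $(c_1\delta,c_1\delta)$ during one further trial, in which $u_k\ge5/2$. Then switch the disturbance off.

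As long as $u_k\ge2$, the state remains in the positive quadrant, and $\zeta=x_1+\frac32x_2$ satisfies
\[
\dot\zeta=\tfrac12x_1+(u_k-\tfrac32)x_2\ge\zeta/3 .
\]
Suppose that $|e|\le\rho$ from then on. If $u_k\ge2$ in all trials since the switch-off, the earlier values of $\zeta$ decrease geometrically backward in time. Hence in the next trial
\[
u_{k+1}\ge\frac52-C\rho^2\Big(1+\sum_{j\ge0}\exp(-2j/3)\Big)\ge2,
\]
provided that $\rho$ is a small constant, independent of $\delta$. By induction $\zeta$ grows without bound, a contradiction. So $|e|$ exceeds $\rho$.

With the disturbance still off, \eqref{eq.energy} and \eqref{eq.int} show that $\|e_k\|_\infty\to0$. The construction can therefore be repeated indefinitely.
\end{IEEEproof}

\section{Conclusion}

For the two classes of error systems considered, the fully-saturated barrier law learns exactly when the task repeats, and its error in every late trial is small when the residuals are small. No trial-invariant linear law with bounded operators has both properties, even for a first-order plant. Under the rank and margin conditions, the worst-case ultimate $L_2$ error has order $\delta\sqrt{\log(1/\delta)}+\sqrt\nu$. Without resetting, a state-dependent regressor can destroy this robustness, which gives a new reason for desired compensation.

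Two gaps remain for the peak error. For disturbances, the upper and lower bounds differ by the factor $\log^{1/3}(1/\delta)$. For noise, the results place the exponent between $1/3$ and $1/2$ and do not determine it.

\end{document}
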